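# Read Across Tokens: Jointly Coded Key Caches Need ½ log d Bits per Key

Claude

*Autonomous unpublished manuscript*

## Abstract

An attention query is scored against every cached key, yet the theory of partial reads treats one key at a time. We ask what changes when keys may be encoded together. For long contexts, the read budget almost disappears. With $W$ stored bits per scalar in dimension $d$, a one-batch reader that fetches $(\frac12+o(1))\log_2 d$ bits **per key** estimates every score with worst-case mean-squared error $(1+o(1))/(d(4^W-1))$. No protocol does asymptotically better, even by reading the whole cache, and the coefficient $\frac12$ cannot be lowered. In the single-key model, the same error requires $\Omega(d)$ fetched bits.

The construction adds a vanishing fraction of cross-token parity bits to an existing code. The sharp threshold is proved for contexts of length $2^{\tilde O(d)}$. At shorter lengths $T$, the same method reproduces the fixed-point scores of any scalar code exactly while reading a $(\log T)^{-1+o(1)}$ fraction of the cache. For exact modular scores, we also determine the leading constant of the parity cost.

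## 1 Introduction

Bhandari et al. [1] give a key–value cache two budgets: $W$ bits stored per scalar and $R$ bits fetched per scalar. Their method, ReadKV, lets the query decide which bits to fetch. Their minimax model has one key and one query. Balasubramanian et al. [2] study this model on the full unit ball. They show that query-dependent access helps, but that at small read rates it improves the error only by a factor of order $\log(W/R)$.

The key stage of attention has a feature that this model omits: the same query is applied to all $T$ keys. This may seem useless, because the keys can be unrelated and every score is required. Does the single-key tradeoff then describe the whole cache?

It does not. A reader can fetch a few keys completely and use them to cancel unwanted terms in stored parities. Each parity then reveals the score of another key. Because one parity serves many queries, very few are needed. Table 1 shows that the improvement requires both joint coding and query-dependent access.

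**Table 1.** Worst-case mean-squared error times $d$, as $d\to\infty$ at fixed $0<R\le W$.

| Reader | One key [2] | Jointly coded long context (this paper) |
|---|---|---|
| Query-independent | $1/(4^R-1)$ | $1/(4^R-1)$ |
| Query-dependent | at least $(1-o(1))/(2R\ln(W/R))$ as $R\downarrow0$ | $1/(4^W-1)$ |

We prove three results.

- We determine the long-context minimax risk and the read budget at which it becomes attainable (Theorem 3). The threshold is $\frac12\log_2d$ bits per key, up to lower-order terms.
- We show that every scalar code can be read at a vanishing rate, with vanishing extra storage, whenever $d$ and $T$ both grow (Theorem 5). As a special case, an $N\times N$ binary matrix supports exact matrix–vector products with $o(N^2)$ extra bits and $N^2/(\log N)^{1-o(1)}$ probes.
- We show that reading a small fraction $\delta$ of a verbatim cache costs $(1+o(1))/\delta$ parity words per key, for exact modular scores and long contexts (Theorem 6).

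## 2 Joint Partial-Read Model

Logarithms are base two, and $\ln$ is the natural logarithm. Let $\mathbb B_2^d$ be the Euclidean unit ball.

The encoder observes keys $x_1,\dots,x_T\in\mathbb B_2^d$ and stores at most $wT$ bits. The reader later receives $y\in\mathbb B_2^d$ and probes at most $rT$ bits. The decoder uses $y$ and the returned bits to output $\hat s_1,\dots,\hat s_T$. Thus $w=Wd$ and $r=Rd$ are budgets per key. As in [1], computation is free and all random seeds are independent of the inputs.

We use the reader classes of [1]. A $\mathsf{staged}(1)$ reader chooses all its addresses from the query in one batch. A branching reader may also use earlier returned bits. A query-independent reader may use returned bits but not the query. For a class $\mathsf A$, define
$$
\mathcal D_{d,T,\mathsf A}(w,r)=\inf_{\Pi\in\mathsf A}\ \sup_{x_1,\dots,x_T,\,y}\ \max_{t\le T}\ \mathbb E_\Pi\big[(x_t^\top y-\hat s_t)^2\big].
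$$
For $T=1$, this is the risk of [1]. The maximum over $t$ prevents a protocol from neglecting the few keys that may dominate the softmax.

Apart from textbook inequalities, the proofs use one external result.

**Full-read bound** ([2, Theorem 4.3], based on [3]). *Let $L_d$ be integers with $L_d/d\to W>0$. There are randomized protocols that encode one key in $L_d$ bits and, from the whole message, estimate $x^\top y$ with mean-squared error at most $(1+o(1))/(d(4^W-1))$, uniformly over $x,y\in\mathbb B_2^d$.*

## 3 Cross-Token Cache Design

Suppose key $t$ already has a $b$-bit record $z_t$. Suppose also that there are $Q$ possible queries and that the desired answer is $f(z_t,q)\in\{0,1\}^a$. The public function $f$ is arbitrary.

The smallest example has two keys and two queries. Store both records and the parity
$$
P=f(z_1,2)\oplus f(z_2,1).
$$
Query 1 reads $z_1$ and $P$. It computes $f(z_1,1)$ directly and cancels $f(z_1,2)$ to obtain $f(z_2,1)$. Query 2 does the same with $z_2$. This is the cancellation used in coded caching [4], with possible queries in place of users.

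### 3.1 Parity Layouts

A *$(Q,M,\delta)$-layout* on $n$ positions has $Mn$ cells. For each query $q\in[Q]$, it specifies an injection $\pi_q$ from positions to cells and a set $S_q$ of at most $\delta n$ *anchor* positions, such that
$$
\pi_q(t)=\pi_{q'}(t')\ \text{ and }\ q\ne q'\quad\Longrightarrow\quad t'\in S_q. \tag{1}
$$

**Lemma 1 (Layout Construction).** *Let $Q,\mu\ge2$ and $j\ge1$ be integers, let $0<\epsilon\le1$, and put $m=\lceil16\mu^2\epsilon^{-2}\ln Q\rceil$. There is a layout on $n=(\mu m)^{mj}$ positions with $M=\mu^j$ and $\delta=(1+\epsilon)^j/M$.*

The number of queries affects only the group size $n$. The lemma adapts the induced-matching constructions of [7, 8, 9], and we use it as a tool. Appendix A proves it with the parameter dependence that we need.

### 3.2 One-Batch Reading

> **Algorithm 1: Cross-token encoder, reader, and decoder**
>
> *Public inputs.* The function $f$ and a layout. Split the keys into groups of $n$, completing the last group with unstored all-zero records. Treat each group as follows.
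>
> *Encoder.* Keep every record unchanged. In each cell $c$, store
> $$P_c=\bigoplus_{(q,t):\,\pi_q(t)=c}f(z_t,q).$$
>
> *Reader.* Given $q$, fetch the records in $S_q$, together with the cell $\pi_q(t)$ for every real key $t$.
>
> *Decoder.* Use the anchor records to cancel every term of $P_{\pi_q(t)}$ except $f(z_t,q)$.

**Proposition 2 (Storage and Read Costs).** *Algorithm 1 recovers all $T$ answers. Per key, it stores at most $b+(1+n/T)Ma$ bits and reads at most $(1+n/T)\delta b$ record bits and $a$ parity bits.*

*In particular, there is an absolute constant $C_0$ with the following property. If $M\ge2$ is a power of two and*
$$
\log T\ge C_0(\log M)^3(\log Q)\log(2\log M\log Q), \tag{2}
$$
*then it suffices to store $b+2Ma$ bits and read $4b/M+a$ bits per key.*

## 4 Performance Guarantees for Joint Reads

We consider in turn the best error attainable with few reads, the savings at shorter contexts, and the number of parities required. The full proofs are in Appendix B.

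### 4.1 Long-Context Read Threshold

**Theorem 3 (Minimax Risk and Read Threshold).** *Fix $W>0$.*

*(a) For all $d$, $T$, and $r$,*
$$
\mathcal D_{d,T,\mathsf{branching}}(Wd,r)\ge\max\left\{\frac{1-o(1)}{d(4^W-1)},\ \frac{2}{\pi e}\,4^{-r}\right\},
$$
*where $o(1)\to0$ as $d\to\infty$, uniformly in $T$ and $r$. For query-independent readers with $r=Rd$ and fixed $R>0$, the first bound also holds with $R$ in place of $W$.*

*(b) Suppose that $T_d\ge2^{d\log^6d}$ and $(r_d-\frac12\log d)/\log\log d\to\infty$. Then*
$$
\lim_{d\to\infty}d\,\mathcal D_{d,T_d,\mathsf{staged}(1)}(Wd,r_d)=\frac1{4^W-1}.
$$

At $r=(\frac12-\epsilon)\log d$, the normalized risk diverges. At $r=(\frac12+\epsilon)\log d$, it converges to the full-read optimum. Every fixed read rate $R>0$ is far above this threshold, and branching on returned bits gives no first-order improvement there.

Applying Algorithm 1 directly to the scores would need $\omega(\log d)$ reads to keep the parities negligible. To reach the coefficient $\frac12$, we use two codes. A short record supplies the leading digits of each score. An optimal full-read code supplies only the last $O(\log\log d)$ digits. The converse turns an arbitrary score decoder into a vector estimate by Gaussian smoothing.

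Some growth of the context is necessary. Put $\nu_d=\operatorname{vol}(\mathbb B_2^d)^{2/d}/(2\pi e)$. Stirling's formula gives $d\nu_d\to1$.

**Proposition 4 (Short-Context Obstruction).** *For $0<r\le w$,*
$$
\mathcal D_{d,T,\mathsf{branching}}(w,r)\ge d\nu_d^2\;4^{-\left(r+Tr\log(ew/r)\right)/d}.
$$

If $w=Wd$, $r=O(\log d)$, and $T=o(d/\log^2d)$, the normalized risk is therefore at least $1-o(1)$. This exceeds the full-read optimum whenever $W>\frac12$.

### 4.2 Exact Scores at Shorter Contexts

Fix integers $W,B\ge1$, and let $\mathbb I=\mathbb Z\cap[-2^B,2^B]$. A *scalar cache* stores a $W$-bit code $z_{t,c}$ for each key $t$ and channel $c$. Public tables $\xi_c:\{0,1\}^W\to\mathbb I$ give the reconstructions. For a query $y\in\mathbb I^d$, the full-read scores are $\sum_cy_c\,\xi_c(z_{t,c})$. This includes the progressive code of [1] evaluated in fixed-point arithmetic.

**Theorem 5 (Exact Partial Reading of Scalar Codes).** *Let $d$ and $T$ be sufficiently large, and put*
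$$
k=\min\left\{d,\ \left\lfloor\frac{\log T}{(\log\log T)^5}\right\rfloor\right\}.
$$
*Add $O(1/\log k)$ suitably chosen parity bits per scalar to a scalar cache. Then a deterministic one-batch reader obtains all $T$ full-read scores exactly while fetching $O((\log k)^2/k)$ bits per scalar. All constants depend only on $W$ and $B$.*

The proof applies Algorithm 1 to blocks of $k$ channels. Each block has few enough possible queries for its layout to fit in the context.

For an $N\times N$ binary matrix, the theorem gives exact matrix–vector products with $O(N^2/\log\log N)$ extra bits and $O(N^2(\log\log N)^7/\log N)$ probes. This holds for binary vectors over $\mathbb Z$, and hence over $\mathbb F_2$.

Handling the rows separately cannot achieve this. An exact $r$-probe scheme for a $w$-bit row encoding expresses $2^N$ linearly independent parity characters as polynomials of degree at most $r$. Hence $\sum_{i\le r}\binom wi\ge2^N$, and $w=(1+o(1))N$ forces $r\ge(\frac12-o(1))N$.

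### 4.3 Storage Cost of Parities

Let $X\in(\mathbb Z/2^W)^{T\times d}$ be stored verbatim in binary, together with $\rho T$ arbitrary extra bits. A deterministic branching reader receives the extra bits for free. It must output $Xy$ for every $y\in\{0,1\}^d$ after probing at most a fraction $\delta$ of the verbatim bits. Let $\rho^\star(d,T,\delta)$ be the least feasible $\rho$.

**Theorem 6 (Sharp Parity Cost).** *For each fixed integer $W\ge1$ and $0<\delta\le\frac14$,*
$$
\liminf_{d\to\infty}\ \inf_T\ \rho^\star(d,T,\delta)\ge\frac{W(1-\sqrt\delta)^2}{\delta}.
$$
*For every $d$,*
$$
\limsup_{T\to\infty}\rho^\star(d,T,\delta)\le\frac{W(1+\delta)}{\delta}.
$$
*The upper bound uses one batch and reads only $W$ extra bits per key.*

The ratio of the bounds tends to one as $\delta\to0$. Nonlinear extra bits and adaptive reading therefore cannot improve the leading constant of Algorithm 1. The lower bound uses a sequence of random queries to compress $X$, recovering one omitted column from each answer.

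## 5 Related Work

The closest work is [2]. It proves the single-key entries of Table 1 and determines the query-dependent risk within a factor $\pi/2$ when $W/R\to\infty$ and $R\log(W/R)\to0$. Our converses borrow three of its ideas: a Gaussian query tilted toward the key, shrinkage of a reconstructed vector, and labeling an execution by the cells read and their contents. In Theorem 3(a), smoothing replaces its Fisher-information calculation.

The cancellation in Algorithm 1 is due to Maddah-Ali and Niesen [4]. Our layouts are essentially placement delivery arrays [5], whose connection with Ruzsa–Szemerédi graphs is known [6]. The nearly orthogonal directions in Lemma 1 come from Fischer et al. [7], Goel et al. [8], and Kapralov [9]. Zigzag codes use similar cancellation to repair storage nodes with few reads [10]. Our contribution is to use this mechanism as a static data structure: a user's cache becomes the set of probed records, and the broadcast becomes stored redundancy. Recovering a fine estimate from its residue and a coarse estimate is the binning idea of Wyner and Ziv [11].

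Table lookup [12] and covering codes [13, 14] trade storage for access in linear computations, with each data vector encoded separately. Larsen and Williams [15] and Chakraborty et al. [16] obtain polynomial savings for matrix–vector products over the Boolean semiring. Those upper bounds do not apply over $\mathbb F_2$ or $\mathbb Z$, where we know of no earlier structure with both $o(N^2)$ redundancy and $o(N^2)$ bit probes.

For square matrices stored verbatim, [16] also proves that redundancy times probes is $\tilde\Omega(N^3)$ when the redundancy is between $N$ and $N^2/4$. Theorem 6 shows that a product law of this kind is attained for tall matrices and identifies its constant. Its proof combines the query simulation of [16] with the ordering argument used in coded-caching converses [17, 18].

## 6 Discussion

For long contexts, storage alone determines the first-order score error once the reader can fetch slightly more bits than the scores themselves occupy. The single-key lower bounds thus limit caches that encode tokens separately, and do not extend to key caches in general.

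These results count bits and do not give a practical kernel. Encoding and decoding enumerate a large set of possible queries. The context length needed for Theorem 3(b) remains open between roughly $d/\log^2d$ and $2^{\tilde O(d)}$. Theorem 6 assumes that the matrix is stored verbatim. Finally, we treat only the key stage. The value stage applies one attention vector to each value channel, so the analogous amortization there is over the head dimension.

## Appendix Organization

| Topic | Location |
|---|---|
| Layouts and their costs | Appendix A |
| Minimax risk and read threshold | Appendices B.1 and B.2 |
| Short-context obstruction | Appendix B.3 |
| Exact reading of scalar codes | Appendix B.4 |
| Parity cost | Appendix B.5 |

## A Layout and Parity Construction

**Proof of Lemma 1.** First take $j=1$. Draw $u_1,\dots,u_Q$ independently and uniformly from $\{\pm1\}^m$. By Hoeffding's inequality, the probability that some pair $q\ne q'$ violates
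$$
|u_q^\top u_{q'}|\le\frac{\epsilon m}{2\mu} \tag{3}
$$
is at most $Q(Q-1)e^{-\epsilon^2m/(8\mu^2)}<1$. Fix vectors satisfying (3).

The positions are the elements of $(\mathbb Z/\mu m)^m$. The cells are pairs $(p,i)$, where $p$ is a position and $0\le i<\mu$. Let $\phi_q(t)\in\{0,\dots,\mu m-1\}$ be the residue of $u_q^\top t$. Since the entries of $u_q$ are $\pm1$, each residue occurs equally often. Define
$$
\pi_q(t)=(t-iu_q,\ i),\qquad i=\lfloor\phi_q(t)/m\rfloor.
$$
This map is injective, because its value $(p,i)$ determines $t=p+iu_q$. Since $u_q^\top u_q=m$, every cell in its image satisfies $0\le\phi_q(p)<m$.

Put $s=\lfloor\epsilon m/2\rfloor$. Let $S_q$ consist of the positions $t$ for which $\phi_q(t)$ is congruent to an integer in $[-s,m+s)$. Its density is at most $(1+\epsilon)/\mu$.

Suppose that $\pi_q(t)=\pi_{q'}(t')=(p,i)$ with $q\ne q'$. Then
$$
\phi_q(t')\equiv\phi_q(p)+i\,u_q^\top u_{q'}\pmod{\mu m}.
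$$
By (3), the last term is an integer of absolute value at most $s$. Hence $t'\in S_q$, which proves (1).

For general $j$, use $j$-tuples of positions and of cells. Apply $\pi_q$ in each component and take $S_q^j$ as the anchor set. A collision between distinct queries is a collision in every component, so (1) still holds. ∎

**Proof of Proposition 2.** Consider a term $f(z_{t'},q')$ of $P_{\pi_q(t)}$ with $(q',t')\ne(q,t)$. Injectivity gives $q'\ne q$, and (1) gives $t'\in S_q$. The decoder can therefore compute this term and cancel it.

There are at most $(1+n/T)T/n$ groups. Each stores $Mna$ parity bits and reads at most $\delta nb$ record bits. Each real key requires one $a$-bit cell. This proves the first claim.

For the second, apply Lemma 1 with $\mu=2$, $j=\log M$, and $\epsilon=1/(2j)$. Then $\delta\le e^{1/2}/M<2/M$ and $m=\lceil256j^2\ln Q\rceil$. Since $\log n=mj\log(2m)$, condition (2) gives $n\le T$ for a suitable $C_0$. ∎

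## B Proofs of the Performance Guarantees

Information is measured in bits. If $X$ is uniform on $\mathbb B_2^d$ and $\tilde X$ is a function of an observation $U$, the Shannon lower bound gives
$$
\mathbb E\|X-\tilde X\|^2\ge d\nu_d\,4^{-I(X;U)/d}. \tag{4}
$$
We also use the inequality $\sum_tI(X_t;U)\le I(X_1,\dots,X_T;U)$ for independent $X_t$.

### B.1 Converse for Theorem 3

**Read bound.** Fix $y=e_1$, and take $x_t=\Xi_te_1$ with the $\Xi_t$ independent and uniform on $[-1,1]$. Given the seeds, the reader is a binary decision tree of depth at most $rT$. Its transcript and the seeds therefore carry at most $r$ bits about some $\Xi_t$. Equation (4) in dimension one gives error at least $\frac2{\pi e}4^{-r}$.

**Storage bound.** Consider a protocol with risk $D$. By clipping, we may assume that its outputs lie in $[-1,1]$.

Draw the keys independently and uniformly from $\mathbb B_2^d$. Let $U$ consist of the whole cache and all seeds. Some key $X=X_t$ has $I(X;U)\le Wd$. The estimate $\hat s_t$ is a function of $U$ and the query. Extend it to $\mathbb R^d$ by
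$$
g(y)=\|y\|\,\hat s_t(U,y/\|y\|),\qquad g(0)=0,
$$
and put $\Delta(y)=g(y)-X^\top y$. Let $Y$ be any random vector that is independent of the seeds given the keys. Conditioning on $Y$ and the keys gives
$$
\mathbb E\,\Delta(Y)^2\le D\,\mathbb E\|Y\|^2. \tag{5}
$$

Set $A=d^{1/8}$ and $\tau=d^{-1/8}$. Independently of everything else, draw $G,G'\sim N(0,I_d)$ and $\Theta$ uniform on $[0,A]$. Define
$$
V=\Theta X+\tau G',\qquad \hat X=\mathbb E_G[G\,g(V+G)],\qquad v=D\big(A^2+(1+\tau^2)d\big).
$$
The vector $\hat X$ is a function of $(U,V)$, and $\hat X-X=\mathbb E_G[G\,\Delta(V+G)]$. The coordinates of $G$ are orthonormal in $L^2$. Bessel's inequality and (5) therefore give
$$
\mathbb E\|\hat X-X\|^2\le v.
$$

Next we bound the mean error along $X$. Let $\psi(\theta)=\mathbb E\,\Delta(\theta X+\tau G'+G)$. By (5), $|\psi|\le\sqrt v$ on $[0,A]$. Since $|\Delta(y)|\le2\|y\|$, we may differentiate the Gaussian density under the integral, obtaining
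$$
\psi'(\theta)=\mathbb E\big[(X^\top G)\,\Delta(\theta X+\tau G'+G)\big].
$$
Averaging over $\Theta$ yields
$$
\big|\mathbb E\,X^\top(\hat X-X)\big|=\frac{|\psi(A)-\psi(0)|}{A}\le\frac{2\sqrt v}{A}.
$$

Put $c=1/(1+v)$ and expand $X-c\hat X=(1-c)X-c(\hat X-X)$. This gives
$$
\mathbb E\|X-c\hat X\|^2\le(1-c)^2+c^2v+\frac{4c(1-c)\sqrt v}{A}\le\frac v{1+v}+\frac4A.
$$

Comparing the law of $V$ given $(X,\Theta)$ with $N(0,\tau^2I_d)$ gives $I(X;V)\le A^2\log e/(2\tau^2)\le\sqrt d$. Since $U$ and $V$ are independent given $X$, we have $I(X;U,V)\le Wd+\sqrt d$. Equation (4) now implies
$$
\frac v{1+v}\ge d\nu_d\,4^{-W-1/\sqrt d}-\frac4A=4^{-W}-o(1).
$$
As $v=(1+o(1))dD$, it follows that $dD\ge1/(4^W-1)-o(1)$. No error term depends on $T$ or $r$.

For a query-independent reader, let $U$ instead consist of the transcript and the seeds. This observation does not depend on the query and carries at most $RdT$ bits about the keys. The same argument applies with $R$ in place of $W$. ∎

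### B.2 Achievability for Theorem 3

By part (a), it suffices to prove the upper bound. Put
$$
\ell=\log d,\qquad\lambda=\log\ell,\qquad\gamma=\min\{r_d-\ell/2,\ \lambda^2\}.
$$
Then $\gamma/\lambda\to\infty$.

Fix a $(1/d)$-net of $\mathbb B_2^d$, contained in the ball, with $Q\le(3d)^d$ points. The reader replaces $y$ by a nearest net point $q$. This changes each score by at most $1/d$.

We make all seeds public, so that the encoder can evaluate each decoder at every net point. This does not change the error distribution for any fixed key and query. Fix a key $x$ and write $s=x^\top q$. Below, $\|\cdot\|_{L^p}$ refers to the seeds, and all bounds are uniform in $x$ and $q$.

**Coarse code.** Take $k=\lceil d/\ell^3\rceil$ independent uniform sign vectors $\sigma_i\in\{\pm1\}^d$. Store each $\sigma_i^\top x$ to accuracy $1/d$, as a number $\zeta_i$. This record has $b_1=O(k\ell)=O(d/\ell^2)$ bits.

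The answer $s_1$ is $k^{-1}\sum_i\zeta_i\,\sigma_i^\top q$, clipped to $[-1,1]$ and uniformly quantized with $a_1=\lceil\ell/2\rceil$ bits.

The variables $(\sigma_i^\top x)(\sigma_i^\top q)$ are independent and have mean $s$. Their fourth moments are bounded by an absolute constant, by the Cauchy–Schwarz and Khintchine inequalities. Their average is therefore within $O(k^{-1/2})$ of $s$ in $L^4$. Rounding the projections adds $O(1/d)$, clipping adds nothing, and quantizing adds at most $d^{-1/2}$. Thus
$$
\|s_1-s\|_{L^4}=O(\ell^{3/2}d^{-1/2}). \tag{6}
$$

**Fine code.** Use the full-read protocol of Section 2 with $L_d\le Wd$ bits. We choose $L_d$ below so that $L_d/d\to W$. Round the estimate to the nearest multiple $s_2$ of $h=1/(\ell\sqrt d)$. Then
$$
\|s_2-s\|_{L^2}\le\frac{1+o(1)}{\sqrt{d(4^W-1)}}. \tag{7}
$$
The answer is the residue of $s_2/h$ modulo $2^{a_2}$, where $a_2=\lceil6\lambda\rceil$. It determines the coset $s_2+H\mathbb Z$, where $H=2^{a_2}h\ge\ell^5d^{-1/2}$.

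**Decoder.** Output a point $\hat s$ of this coset nearest to $s_1$. Let $E$ be the event $\hat s\ne s_2$. On $E$, we have $|s_2-s_1|\ge H/2$. Markov's inequality, (6), and (7) give $\Pr(E)=O(\ell^{-7})$.

Since $|\hat s-s_1|\le|s_2-s_1|$ always holds,
$$
|\hat s-s|\le|s_2-s|+2|s_1-s|\mathbf 1_E.
$$
By Hölder's inequality, the last term has $L^2$ norm at most
$$
2\|s_1-s\|_{L^4}\Pr(E)^{1/4}=O(\ell^{-1/4}d^{-1/2}).
$$
Including the net error, we obtain $\mathbb E(\hat s-x^\top y)^2\le(1+o(1))/(d(4^W-1))$ for every key.

**Budgets.** Apply Proposition 2 separately to the two codes. Let $M_1$ and $M_2$ be the least powers of two with $M_1\ge b_1$ and $M_2\ge8Wd/\gamma$. For both codes, the right side of (2) is $O(d\log^5d)$. Hence (2) holds for large $d$, and both answers are recovered exactly for every key.

All addresses depend only on $q$, so they form one batch. For large $d$, the number of bits read per key is at most
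$$
(4+a_1)+(\gamma/2+a_2)\le\ell/2+\gamma/2+6\lambda+6\le r_d.
$$
Apart from the fine record, the storage per key is at most
$$
b_1+2M_1a_1+2M_2a_2=O(d/\ell)+O(Wd\lambda/\gamma)=o(d).
$$
This quantity does not depend on $L_d$. Choose $L_d$ to be the largest integer that keeps the total at most $Wd$. Then $L_d/d\to W$, as required. ∎

### B.3 Proof of Proposition 4

Draw the keys $\mathbf X=(X_1,\dots,X_T)$ and the query $Y$ independently and uniformly from $\mathbb B_2^d$. It suffices to bound the error averaged over these inputs and over $t$, for each fixed value of the seeds.

Let $\Lambda$ be the unordered set of probed address–value pairs. A given set occurs exactly when two conditions hold:

1. The cache agrees with the set.
2. The reader, when answered from the set, probes exactly its addresses.

The first condition involves only $\mathbf X$, and the second only $Y$. Hence $\mathbf X$ and $Y$ remain independent given $\Lambda$. The outputs are functions of $(\Lambda,Y)$.

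Given $Y$, there are at most $2^{rT}$ values of $\Lambda$. Given $\mathbf X$, the value of $\Lambda$ is determined by its address set, for which there are at most $(ew/r)^{rT}$ choices. Since $\mathbf X$ and $Y$ are independent,
$$
\sum_tI(X_t;\Lambda)\le I(\mathbf X;\Lambda\mid Y)\le rT,\qquad I(Y;\Lambda)\le I(Y;\Lambda\mid\mathbf X)\le rT\log(ew/r).
$$

Write $\Sigma_t=\operatorname{Cov}(X_t\mid\Lambda)$ and $\Gamma=\operatorname{Cov}(Y\mid\Lambda)$. Then
$$
\mathbb E(X_t^\top Y-\hat s_t)^2\ \ge\ \mathbb E\operatorname{tr}(\Sigma_t\Gamma)\ \ge\ d\,\mathbb E\big[(\det\Sigma_t\det\Gamma)^{1/d}\big]\ \ge\ d\nu_d^2\,4^{-(I(X_t;\Lambda)+I(Y;\Lambda))/d}.
$$
The first step uses conditional independence, and the second is the arithmetic–geometric mean inequality. The third uses Gaussian maximum entropy and Jensen's inequality. Averaging over $t$ and applying Jensen's inequality again proves the claim. ∎

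### B.4 Proof of Theorem 5

Partition the channels into at most $2d/k$ blocks of size at most $k$. Within a block, take the record to be the existing scalar codes and the answer to be the block's exact contribution to the score. Then $\log Q=O(k)$ and $a=O(\log k)$.

Let $M$ be the largest power of two not exceeding $k/\log^2k$. The right side of (2) is
$$
O(k\log^4k)=O(\log T/\log\log T),
$$
so Proposition 2 applies to every block.

Summing over blocks, the parities occupy $O(dMa/k)=O(d/\log k)$ bits per key. The reader fetches at most
$$
4Wd/M+2da/k=O\big(d(\log k)^2/k\big)
$$
bits per key. The decoder adds the recovered block contributions. ∎

### B.5 Proof of Theorem 6

**Upper bound.** Put $M=\lfloor1/\delta\rfloor+1$, and choose $\epsilon\in(0,1]$ with $(1+\epsilon)/M<\delta$. Apply Lemma 1 with $Q=2^d$, $\mu=M$, and $j=1$. Use the rows of $X$ as records and the scores as $W$-bit answers. By Proposition 2, the read constraint holds for all large $T$, and $\rho\le(1+n/T)MW$.

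**Lower bound.** Fix an integer $m\ge1$, and put $\theta=\sqrt\delta$. Draw $X$ uniformly. Independently draw queries $y_1,\dots,y_m$ with independent Bernoulli$(\theta)$ coordinates. Define the disjoint sets
$$
C_i=\{c:\ y_{i,c}=1\text{ and }y_{k,c}=0\text{ for all }k<i\}.
$$
For each nonempty $C_i$, choose $c_i\in C_i$ uniformly, independently of $X$. For $c\in C_i$, let $u_c$ be the fraction of bits in column $c$ that none of $y_1,\dots,y_i$ probes. Interpret $u_{c_i}$ as zero when $C_i$ is empty.

Given the queries and the chosen columns, describe $X$ as follows:

1. Write the extra bits and all unchosen columns.
2. Simulate $y_1,\dots,y_m$ in order, writing each probed bit that is not yet known.

The query $y_i$ equals one at $c_i$ and vanishes at every $c_k$ with $k>i$. By induction, its answer determines all of column $c_i$. From then on, that column counts as known.

The description is therefore self-delimiting and determines $X$. A bit of column $c_i$ is written exactly when one of $y_1,\dots,y_i$ probes it. The total length is
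$$
\rho T+WTd-WT\sum_iu_{c_i}.
$$
Its expectation is at least the entropy $WTd$ of $X$. Hence
$$
\rho\ge W\sum_{i=1}^m\mathbb E\,u_{c_i}. \tag{8}
$$

Put $F_i=\sum_{c\in C_i}u_c$ and $\kappa_i=\mathbb E|C_i|=d\theta(1-\theta)^{i-1}$. We have $0\le F_i\le|C_i|$ and $\operatorname{Var}|C_i|\le\kappa_i$. With the convention $0/0=0$, it follows that
$$
\mathbb E\,u_{c_i}=\mathbb E\frac{F_i}{|C_i|}\ge\frac{\mathbb EF_i-\mathbb E\big||C_i|-\kappa_i\big|}{\kappa_i}\ge\frac{\mathbb EF_i}{\kappa_i}-\kappa_i^{-1/2}.
$$

Now fix $X$ and a verbatim bit in column $c$. Let $p$ be the probability that one random query probes this bit. The queries are independent, so the probability that $c\in C_i$ and none of $y_1,\dots,y_i$ probes the bit is at least
$$
(\theta-p)_+\prod_{k<i}(1-\theta-p)_+.
$$
This is a product of nonnegative, nonincreasing, convex functions of $p$, so it is nonincreasing and convex. The average of $p$ over the verbatim bits is at most $\delta$, and $\delta\le\min\{\theta,1-\theta\}$. Jensen's inequality gives
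$$
\frac{\mathbb EF_i}{\kappa_i}\ge\Big(1-\frac\delta\theta\Big)\Big(1-\frac\delta{1-\theta}\Big)^{i-1}.
$$

Substitute these bounds into (8). They do not depend on $T$. Letting $d\to\infty$ and then $m\to\infty$ yields
$$
\liminf_{d\to\infty}\inf_T\rho^\star(d,T,\delta)\ge W\Big(1-\frac\delta\theta\Big)\frac{1-\theta}{\delta}=\frac{W(1-\sqrt\delta)^2}{\delta}.\qquad∎
$$
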